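# Efficient Localization for Debiased Machine Learning with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact asymptotic minimax integrated squared error for the average dose-response function and the partial effect of a continuous treatment, under unconfoundedness and Sobolev smoothness of the outcome regression in the treatment. Let $\sigma^2$ be the conditional variance of the outcome and $f$ the generalized propensity score. The answer has Pinsker's form, with the usual variance $\mathbb E[\sigma^2/f]$ replaced by a *ridge mean* of $\sigma^2/f$. This mean is strictly smaller whenever $\sigma^2/f$ varies with the covariates, and linear localizations that ignore the covariates are then inefficient. A double debiased machine learning (DML) estimator attains the bound under product-rate conditions. It replaces the weight $1/f$ by $1/(f+\tau\sigma^2)$, where the ridge $\tau$ grows with frequency. For the dose-response function the bound is attained without knowing the smoothness. For a known design without common support, we give a necessary and sufficient condition for the classical rate, which allows $\mathbb E[1/f]=\infty$.

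**Keywords:** Dose-response function, doubly robust, efficiency bound, limited overlap, Pinsker's constant.
**JEL Classification:** C14, C21

## 1 Introduction

We study how accurately the whole dose-response curve of a continuous treatment can be estimated. Let $Y$ be an outcome, $T$ a scalar treatment and $X$ the control variables. Write $\gamma(t,x)$ and $\sigma^2(t,x)$ for the conditional mean and variance of $Y$, and $f(t|x)$ for the conditional density of $T$, the generalized propensity score (GPS). Under unconfoundedness the *average dose-response function* is $\beta_t=\mathbb E[\gamma(t,X)]$, and the *partial effect* is $\theta_t=\partial_t\beta_t$.

Colangelo and Lee (2020; CL hereafter) estimate $\beta_t$ by a cross-fitted average of
$$
\gamma(t,X_i)+\frac{K_h(T_i-t)}{f(t|X_i)}\big(Y_i-\gamma(t,X_i)\big).\tag{1.1}
$$
Its asymptotic variance is proportional to $\mathbb E[v(t,X)]$, where $v=\sigma^2/f$. CL observe that the Gateaux derivative behind (1.1) is not unique, because it depends on how a point mass at $t$ is approximated. They adopt a kernel, and in their application they tune it for integrated squared error. We ask which localization makes that error smallest, and whether any other estimator can do better.

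The best localization depends on the covariates. Every smoother shrinks the rapidly oscillating components of the curve, and a common kernel shrinks them equally for all individuals. It is better to shrink more for individuals whose response is poorly measured. At each frequency the optimal weight on the residual is $1/(f+\tau\sigma^2)$, with $\tau$ rising from zero at low frequencies to infinity at a common cutoff.

Our main result is that the resulting estimator is asymptotically minimax, including the constant. The constant involves a number $V^*$, defined in (2.4), in place of $V=\int\mathbb E[v(t,X)]dt$. A covariate-free linear localization needs at least $V/V^*$ times as many observations for the same worst-case error, and this ratio is unbounded over designs.

Furthermore, $V$ is the exact bound when only the average curve is assumed smooth. The gap between $V$ and $V^*$ thus measures the value of assuming, as CL do, that the conditional curves $\gamma(\cdot,x)$ are smooth. One estimator of $\beta$ attains both bounds without knowing the smoothness. Finally, for a known design, we determine how much overlap the classical rate requires. CL raise the effect of a small GPS on the rate in their Remark 2.2.

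**Related literature:** Kennedy et al. (2017), Semenova and Chernozhukov (2021) and Bonvini and Kennedy (2022) smooth a doubly robust pseudo-outcome with weights that depend on the treatment alone. Takatsu and Westling (2025) and Zhang and Chen (2025) use the efficient influence function of a kernel-smoothed parameter, which takes the localization as given. Kim and Wang (2026) obtain minimax rates for integrated error under a bounded treatment coverage ratio, without constants. Lee et al. (2022) let the metric of a multivariate kernel depend on the covariates in order to reduce bias.

Exact constants for integrated error go back to Pinsker (1980) and Nussbaum (1985). Efromovich and Pinsker (1996) treat heteroskedastic regression. The closest result we know is Efromovich (2013), in which a covariate affects the noise level but not the regression function. His constant involves the harmonic mean of $v$, and ours lies between the harmonic and arithmetic means. Our lower bound uses the cell-by-cell Gaussian priors of this literature; see Golubev and Nussbaum (1990).

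Weights of the form $1/(f+\tau)$, with one constant $\tau$, appear in Neu (2015). Su et al. (2020) shrink doubly robust weights, and Armstrong and Kolesár (2021) and Hirshberg and Wager (2021) trade bias against variance by minimax linear weighting. Khan and Tamer (2010) study limited overlap for a binary treatment. The selection criterion in Section 3.2 is the doubly robust risk estimate of Díaz and van der Laan (2013). To our knowledge, the frequency-dependent ridge, its exact optimality and the overlap condition are new.

Section 2 defines the bound and the estimator. Section 3 states the results, and Section 4 gives an example. Proofs are in the Appendix.

## 2 Setup and estimation

We observe $n$ i.i.d. copies of $(Y,T,X)$, with $X$ in an arbitrary measurable space $\mathcal X$. The treatment values of interest form the interval $[0,1]$, which lies in the interior of a compact interval $\mathcal T_0$. We call the law of $(T,X)$, together with $\sigma^2$, the *design*, and hold it fixed.

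**Assumption 2.1.** For a constant $\bar c\ge3$, on $\mathcal T_0\times\mathcal X$: (a) $0<f\le\bar c$ and $1/\bar c\le\sigma^2\le\bar c$; (b) the functions $t\mapsto\log v(t,x)$, $x\in\mathcal X$, are uniformly equicontinuous; (c) (Common support) $f\ge1/\bar c$.

Fix an integer $r\ge1$ and $M>0$, and put $e=Y-\gamma(T,X)$. The model $\mathcal P(r,M)$ consists of the laws with the given design for which $|\gamma|\le\bar c$ and $\mathbb E[e^4|T,X]\le\bar c\sigma^4$ on $\mathcal T_0\times\mathcal X$, each $\gamma(\cdot,x)$ has $r$ weak derivatives, and
$$
\mathbb E\int_{\mathcal T_0}\big(\partial_t^r\gamma(t,X)\big)^2dt\le M^2.\tag{2.1}
$$
The derivative bounds in CL imply (2.1) for $r\le3$ and some $M$. The larger model $\mathcal P^{\rm avg}(r,M)$ replaces this smoothness requirement by $\int_{\mathcal T_0}(\partial_t^r\beta_t)^2dt\le M^2$.

The target is $\vartheta=\partial_t^\nu\beta$, where $\nu\in\{0,1\}$ and $\nu<r$. The loss is $\|\tilde\vartheta-\vartheta\|^2$, with $\|\cdot\|$ the $L_2[0,1]$ norm. Put
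$$
m=r-\nu,\qquad c=\int_0^1u^{2\nu}(1-u^m)^2du=\frac{2m^2}{(2\nu+1)(r+\nu+1)(2r+1)}.
$$
Pinsker's risk at noise level $V$ is
$$
\mathsf R_n(V)=\min_{N>0}\Big\{M^2N^{-2m}+\frac{cVN^{2\nu+1}}{\pi n}\Big\}=\frac{2r+1}{2\nu+1}M^2N_n(V)^{-2m},\tag{2.2}
$$
where the minimizer is $N_n(V)=\big(2m\pi M^2n/((2\nu+1)cV)\big)^{1/(2r+1)}$. Thus $\mathsf R_n(V)$ is proportional to $(V/n)^{2m/(2r+1)}$.

For a positive random variable $W$ and $0<b\le1$, define
$$
Q_W(b)=\min\big\{\mathbb E[\lambda^2W]:\ \mathbb E[(1-\lambda)^2]\le b^2\big\},\tag{2.3}
$$
where $\lambda$ ranges over random variables. This is the least variance compatible with a shrinkage budget $b$. The *ridge mean* $\mathcal V(W)$ and the two noise levels are
$$
\mathcal V(W)=\frac1c\int_0^1u^{2\nu}Q_W(u^m)du,\qquad V^*=\int_0^1\mathcal V\big(v(t,X)\big)dt,\qquad V=\int_0^1\mathbb E[v(t,X)]dt.\tag{2.4}
$$

**Lemma 1 (Ridge mean).**

(a) *For $0<b<1$, the unique minimizer in (2.3) is $\lambda=1/(1+\tau W)$, where $\tau=\tau_W(b)$ solves $\mathbb E[(\tau W/(1+\tau W))^2]=b^2$.*

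(b) *$\mathcal V(W)$ depends only on the law of $W$. It is monotone and homogeneous of degree one, and $1/\mathbb E[1/W]\le\mathcal V(W)\le\mathbb E[W]$. If $\mathbb E[W]<\infty$, the last inequality is strict unless $W$ is constant.*

(c) *Let $q=(2r+1)/(2m)$ and $\Lambda(W)=\int_0^\infty P(W>y)^qdy$. Then*
$$
4^{-q}\Lambda(W)\le\frac{m}{r+\nu+1}\mathcal V(W)\le\Lambda(W).
$$

**Estimation procedure:**

STEP 1. (Cross-fitting) Set aside three groups $S_1,S_2,S_3$ of $\lceil n/\log n\rceil$ observations each. The group $S_3$ is used only in Section 3.2. Divide the other $n'$ observations into a fixed number $L\ge2$ of nearly equal folds $I_\ell$. Fit an estimator $\hat v$ of $v$ on $S_1$. Fit $\hat\gamma_\ell$ and $\hat f_\ell$ on the folds other than $I_\ell$.

STEP 2. (Ridge filter) Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. For $j=0,\dots,J$, put $t_j=j/J$ and $\chi_j(t)=\chi(Jt-j)$, with $J$ large enough that these windows lie in $\mathcal T_0$. Let $\hat W_j$ have the empirical distribution of $\{\hat v(t_j,X_i):i\in S_2\}$. Put $\hat V=J^{-1}\sum_j\mathcal V(\hat W_j)$ and $N=N_n(\hat V)$. Define
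$$
\hat\lambda_j(\omega,x)=\begin{cases}1,&|\omega|<N/J,\\ \big\{1+\tau_{\hat W_j}(|\omega/N|^m)\,\hat v(t_j,x)\big\}^{-1},&N/J\le|\omega|<N,\\ 0,&|\omega|\ge N,\end{cases}
$$
and the real kernel $K_j(u,x)=\frac1{2\pi}\int(\mathrm i\omega)^\nu\hat\lambda_j(\omega,x)\exp(\mathrm i\omega u)d\omega$.

STEP 3. (Double robustness) For $i\in I_\ell$, let
$$
\psi_{ij}(t)=\int K_j(t-s,X_i)\chi_j(s)\hat\gamma_\ell(s,X_i)ds+K_j(t-T_i,X_i)\chi_j(T_i)\frac{Y_i-\hat\gamma_\ell(T_i,X_i)}{\hat f_\ell(T_i|X_i)}.
$$
The *ridge DML estimator* is
$$
\hat\vartheta(t)=\sum_{j=0}^J\chi_j(t)\,\frac1{n'}\sum_{\ell=1}^L\sum_{i\in I_\ell}\psi_{ij}(t).\tag{2.5}
$$

Write $\|g\|_t^2=\int g(t,x)^2dF_X(x)$. Under Assumption 2.1 this is equivalent to the partial $L_2$ norm of CL.

**Assumption 2.2.** $|\hat\gamma_\ell|\le\bar c$, $\hat f_\ell\ge1/\bar c$ and $\bar c^{-2}\le\hat v\le\bar c^2$. For each $\ell$:

(a) $\int_{\mathcal T_0}\big(\|\hat\gamma_\ell-\gamma\|_t^2+\|\hat f_\ell-f\|_t^2\big)dt=o_p(1)$;

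(b) $\int_{\mathcal T_0}\|\hat\gamma_\ell-\gamma\|_t^2\|\hat f_\ell-f\|_t^2dt=o_p(n^{-2r/(2r+1)})$;

(c) $\|\hat v-v\|_t=o_p(1)$ for each $t\in[0,1]$.

Part (b) is CL's product-rate condition at bandwidth $n^{-1/(2r+1)}$, integrated over $t$. It is the same for $\beta$ and $\theta$. No rate is required of $\hat v$.

**Remark 2.1 (Shape of the localization).** With the true nuisance functions evaluated at $t_j$, the residual receives weight $\lambda/f=1/(f+\tau\sigma^2)$ at frequency $\omega$. All individuals share the cutoff $N$, so the covariates change the shape of the kernel and not its bandwidth. If $\hat v(t_j,\cdot)$ is replaced by its average over $S_2$, the middle line of the filter becomes Pinsker's $1-|\omega/N|^m$. We call this the *covariate-free version* of (2.5).

## 3 Asymptotic theory

Let $\mathcal P_n^0$ be the set of laws in $\mathcal P(r,M)$ with conditionally Gaussian outcomes and $\sup|\gamma|\le n^{-1/8}$.

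**Theorem 3.1 (Lower bound).** *Let Assumption 2.1(a)(b) hold. If $V^*<\infty$, then for every $\epsilon>0$,*
$$
\inf_{\tilde\vartheta}\sup_{P\in\mathcal P_n^0}P\Big(\|\tilde\vartheta-\vartheta\|^2>(1-\epsilon)\mathsf R_n(V^*)\Big)\longrightarrow1 .
$$
*The infimum is over all estimators, including those that know the design. If $V^*=\infty$, the same holds with any finite number in place of $V^*$.*

**Theorem 3.2 (Efficiency of ridge DML).** *Let Assumption 2.1 hold. For every $\epsilon>0$ and every sufficiently large fixed $J$,*
$$
P_n\Big(\|\hat\vartheta-\vartheta\|^2>(1+\epsilon)\mathsf R_n(V^*)\Big)\longrightarrow0
$$
*along every sequence $P_n\in\mathcal P(r,M)$ for which Assumption 2.2 holds.*

Theorem 3.1 implies the same lower bound for the expected loss. Assumption 2.2 holds throughout $\mathcal P_n^0$ with $\hat\gamma_\ell=0$, $\hat f_\ell=f$ and $\hat v=v$, so the lower bound does not come from laws whose nuisance functions cannot be learned. The two theorems identify $\mathsf R_n(V^*)$ as the minimax loss, in probability, over any subclass of $\mathcal P(r,M)$ that contains $\mathcal P_n^0$ and on which Assumption 2.2 holds uniformly.

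### 3.1 Covariate-free localization

For an arbitrary square-integrable $K_n$ on $[0,1]\times\mathcal T_0$, consider
$$
\bar\vartheta(t)=\frac1n\sum_{i=1}^n\Big\{\int K_n(t,s)\gamma(s,X_i)ds+K_n(t,T_i)\frac{Y_i-\gamma(T_i,X_i)}{f(T_i|X_i)}\Big\}.\tag{3.1}
$$
This form allows any kernel, a bandwidth that varies with $t$, or a series projection, and it is given the true nuisance functions. The moment (1.1) freezes those functions at $t$. It has the same leading variance as (3.1) with $K_n(t,s)=K_h(s-t)$.

**Theorem 3.3 (Covariate-free localization).** *Let Assumption 2.1 hold.*

(a) *For every sequence $K_n$, $\ \sup_{P\in\mathcal P_n^0}\mathbb E\|\bar\vartheta-\vartheta\|^2\ge(1-o(1))\mathsf R_n(V)$. Moreover $V>V^*$ unless $v(t,X)$ is degenerate for almost every $t$.*

(b) *Theorems 3.1 and 3.2 hold with $\mathcal P^{\rm avg}(r,M)$, $V$ and the covariate-free version in place of $\mathcal P(r,M)$, $V^*$ and (2.5).*

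### 3.2 Unknown smoothness

Let $\nu=0$. Form a library $\mathcal G_n$ from both versions of (2.5), with every smoothness order and every admissible $J$ up to $\log n$, and with every cutoff $N\in[1,n]$ that is a power of $1+1/\log n$. One may add $O(\log^4n)$ other square-integrable estimators that do not use $S_3$, such as those of CL. Let $\check\beta$ minimize $\|g\|^2-2\hat A(g)$ over $g\in\mathcal G_n$, where
$$
\hat A(g)=\frac1{|S_3|}\sum_{i\in S_3}\Big\{\int_0^1g(s)\hat\gamma_1(s,X_i)ds+\mathbf 1\{0\le T_i\le1\}g(T_i)\frac{Y_i-\hat\gamma_1(T_i,X_i)}{\hat f_1(T_i|X_i)}\Big\}.
$$

**Theorem 3.4 (Adaptation).** *Let Assumption 2.1 hold. For any $r$ and $M$, along every sequence in $\mathcal P^{\rm avg}(r,M)$ for which Assumption 2.2 holds,*
$$
\|\check\beta-\beta\|\le\min_{g\in\mathcal G_n}\|g-\beta\|+o_p(n^{-r/(2r+1)}).
$$
*Hence $\|\check\beta-\beta\|^2\le(1+o_p(1))\mathsf R_n(V)$. If the sequence lies in $\mathcal P(r,M)$, then $\|\check\beta-\beta\|^2\le(1+o_p(1))\mathsf R_n(V^*)$.*

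### 3.3 Without common support

**Theorem 3.5 (Overlap threshold).** *Let Assumption 2.1(a)(b) hold, and let the design be known. Then*
$$
\inf_{\tilde\vartheta}\sup_{P\in\mathcal P(r,M)}\mathbb E\|\tilde\vartheta-\vartheta\|^2=O\big(n^{-2(r-\nu)/(2r+1)}\big)
$$
*if and only if*
$$
\int_0^\infty P\Big(\frac1{f(0|X)}>y\Big)^{\frac{2r+1}{2(r-\nu)}}dy<\infty.\tag{3.2}
$$

By Assumption 2.1(b), condition (3.2) is unchanged if $0$ is replaced by any other $t\in[0,1]$. It is a Lorentz-space condition. The corresponding integral with exponent one is $\mathbb E[1/f(0|X)]$.

## 4 An example

Let $T=\mu(X)+U$, where $U$ is standard logistic and independent of $X$. Let $\sigma^2=1$ and $P(|\mu(X)|>z)=\exp(-\kappa z)$. Then $v(t,x)=2+2\cosh(t-\mu(x))$, so Assumption 2.1(a)(b) holds and $P(v(t,X)>y)\asymp y^{-\kappa}$.

Here $V<\infty$ exactly when $\kappa>1$, whereas (3.2) holds exactly when $\kappa>2(r-\nu)/(2r+1)$. For $r=2$, the dose-response function keeps its classical rate if and only if $\kappa>4/5$. The partial effect keeps its rate if and only if $\kappa>2/5$.

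Clipping $\mu(X)$ at $\pm A$ restores common support. If $2(r-\nu)/(2r+1)<\kappa\le1$, then $V\to\infty$ as $A\to\infty$, while $V^*$ stays bounded by Lemma 1(c). So $V/V^*$ is unbounded over designs that satisfy all of Assumption 2.1.

## 5 Conclusion and outlook

Integrated error resolves the non-uniqueness of the Gateaux derivative in favor of a frequency-dependent ridge on the inverse GPS. Our results cover a scalar treatment and integer smoothness, and adaptation is proved for $\beta$ only. Without common support we prove the lower bound and, for a known design, the rate. We leave open whether the constant is then attained with an estimated GPS.

## Appendix: Proofs of Results

Constants $C$ do not depend on $n$, but may depend on $J$ and other fixed quantities. Write $W_j=v(t_j,X)$ and $Q_j=Q_{W_j}$. By Assumption 2.1(b), there are numbers $\eta_J\to0$ such that $v(t,x)/v(s,x)\le1+\eta_J$ whenever $|t-s|\le1/J$. By Lemma 1(b), it follows that $V_J=J^{-1}\sum_{j=0}^J\mathcal V(W_j)\to V^*$ as $J\to\infty$.

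**Proof of Lemma 1:** The left side of the equation for $\tau$ increases continuously and strictly from $0$ to $1$, so $\tau_W(b)$ is well defined and continuous. For $w,\tau>0$, the function $\lambda\mapsto\lambda^2w+(1-\lambda)^2/\tau$ has the unique minimizer $1/(1+\tau w)$ and the minimum $w/(1+\tau w)$. Hence every feasible $\lambda$ satisfies
$$
\mathbb E[\lambda^2W]\ge\mathbb E[W/(1+\tau W)]-b^2/\tau .
$$
At $\tau=\tau_W(b)$, equality holds exactly for the stated $\lambda$. This proves (a) and
$$
Q_W(b)=\max_{\tau>0}\big\{\mathbb E[W/(1+\tau W)]-b^2/\tau\big\}.\tag{A.1}
$$
So $Q_W(b)$ depends only on the law of $W$, is monotone in $W$, and is 1-Lipschitz in the Wasserstein distance $d_1$. Homogeneity follows from (2.3).

The constant $\lambda=1-b$ is feasible, and by (a) it is optimal only for constant $W$. Also, every feasible $\lambda$ has $(1-b)^2\le(\mathbb E\lambda)^2\le\mathbb E[\lambda^2W]\,\mathbb E[1/W]$. Integrating these bounds gives (b).

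For (c), realize $W$ as its decreasing rearrangement $W^\downarrow$ on $(0,1)$. Put $H(z)=\int_z^1W^\downarrow(y)dy$, with $H(z)=0$ for $z\ge1$. Taking $\lambda=\mathbf 1_{(z,1)}$ gives $Q_W(\sqrt z)\le H(z)$. Every feasible $\lambda$ has $P(\lambda<1/2)\le4z$, so $Q_W(\sqrt z)\ge H(4z)/4$. Now use
$$
c\,\mathcal V(W)=\frac1{2m}\int_0^1z^{q-2}Q_W(\sqrt z)dz,\qquad\int_0^1z^{q-2}H(z)dz=\frac{\Lambda(W)}{q(q-1)},
$$
together with $2mq(q-1)c=m/(r+\nu+1)$. □

We record three identities for the optimal $\lambda$, writing $\tau=\tau_W(b)$ and $Q=Q_W(b)$. Since $1-\lambda=\tau\lambda W$,
$$
\mathbb E[1-\lambda]=b^2+\tau Q,\qquad\mathbb E[(1-\lambda)^2/W]=\tau^2Q.\tag{A.2}
$$
As functions of $\tau$, the quantities $Q$ and $b^2$ have derivatives $-2\mathbb E[\lambda^3W^2]$ and $2\tau\mathbb E[\lambda^3W^2]$. Also $Q\le1/(4\tau)\to0$ as $b\to1$. Hence $Q_W(u^m)=\int_u^12mz^{2m-1}/\tau_W(z^m)\,dz$. Tonelli's theorem gives, in $[0,\infty]$,
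$$
\int_0^1\frac{u^{2r}}{\tau_W(u^m)}du=\frac{2\nu+1}{2m}\,c\,\mathcal V(W).\tag{A.3}
$$

**Proof of Theorem 3.1:** *The prior.* Fix $J$ and $\delta\in(0,1/2)$. Inside each cell $[t_{j-1},t_j]$, $j=1,\dots,J$, take the concentric interval $D_j$ of length $l=(1-\delta)/J$. Let $\varrho_j$ be smooth, with values in $[0,1]$, equal to one on $D_j$ and supported in the cell. Put
$$
A=l\sum_{j=1}^J\int_\delta^{1-\delta}\frac{u^{2r}}{\tau_{W_j}(u^m)}du,\qquad B=l\sum_{j=1}^J\int_\delta^{1-\delta}u^{2\nu}Q_j(u^m)du,\qquad N^{2r+1}=\frac{\pi nM^2}{A}.
$$
An index $a$ specifies a cell $j$, a frequency $\omega_a\in(2\pi/l)\mathbb N\cap[\delta N,(1-\delta)N]$, and a choice of sine or cosine. Let $\phi_a(t)$ be $\varrho_j(t)\sqrt{2/l}$ times that function of $\omega_at$. There are $O(N)$ indices, and each cell has $l/\pi$ of them per unit of frequency.

The functions $\phi_a^{(\nu)}/\omega_a^\nu$ are orthonormal on $\bigcup_jD_j$. By Leibniz's rule, and because each cell is covered by two periods of length $l$,
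$$
\|\phi_a\|^2\le1+4\delta,\qquad\|\phi_a^{(r)}\|^2\le(1+4\delta+o(1))\omega_a^{2r},\qquad\Big\|\sum_az_a\phi_a^{(r)}\Big\|^2\le CN^{2r}\sum_az_a^2 .
$$

Let $b_a=(\omega_a/N)^m$, and let $\tau_a,\lambda_a,Q_a$ be the quantities in Lemma 1(a) for $W_j$ and $b_a$. With $\varsigma=(1+5\delta)(1+\eta_J)$, define
$$
g_a(x)=\frac{1-\lambda_a(x)}{b_a\sqrt{\varsigma n\tau_a}} .
$$
Then $ng_a^2\le C$, and (A.2) gives
$$
\mathbb E[g_a^2]=\frac1{\varsigma n\tau_a},\qquad(\mathbb Eg_a)^2=\frac{(b_a^2+\tau_aQ_a)^2}{\varsigma n\tau_ab_a^2},\qquad n\mathbb E\Big[\frac{g_a^2}{W_j}\Big]=\frac{\tau_aQ_a}{\varsigma b_a^2}.\tag{A.4}
$$
Draw independent standard normal variables $\zeta_a$, and set $\gamma(t,x)=\sum_a\zeta_ag_a(x)\phi_a(t)$. Given $(T,X)$, let $Y$ be Gaussian with mean $\gamma$ and variance $\sigma^2$.

*The prior concentrates on $\mathcal P_n^0$.* The left side of (2.1) is a quadratic form $\zeta'\Omega\zeta$. By (A.4) and a Riemann sum,
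$$
\operatorname{tr}\Omega\le\frac{1+4\delta+o(1)}{\varsigma}\cdot\frac{N^{2r+1}A}{\pi n},
$$
whose limit is less than $M^2$. Also $\|\Omega\|_{\rm op}\le CN^{2r}/n\to0$, so the variance $2\operatorname{tr}\Omega^2$ tends to zero. Finally, $\sup|\gamma|\le Cn^{-1/2}\sum_a|\zeta_a|=O_p(n^{-1/6})$. Thus the prior probability of $\mathcal P_n^0$ tends to one.

*The posterior.* Given the data, $\zeta$ is Gaussian with covariance $\Gamma=(I+\mathcal I)^{-1}$, where
$$
\mathcal I_{aa'}=\sum_i\frac{g_a(X_i)g_{a'}(X_i)\phi_a(T_i)\phi_{a'}(T_i)}{\sigma^2(T_i,X_i)}.
$$
By (A.4) and the choice of $\varsigma$,
$$
\mathbb E\mathcal I_{aa}=n\int\phi_a(t)^2\,\mathbb E[g_a^2/v(t,X)]dt\le\tau_aQ_a/b_a^2 .
$$
Each summand of $\mathcal I_{aa}$ is at most $C/n$. Chebyshev's inequality and a union bound therefore give $\max_a|\mathcal I_{aa}-\mathbb E\mathcal I_{aa}|=o_p(1)$.

Let $D$ be diagonal with entries $\omega_a^{2\nu}(\mathbb Eg_a)^2$. Since $\Gamma_{aa}\ge1/(1+\mathcal I_{aa})$,
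$$
\operatorname{tr}(D\Gamma)\ge\frac{1+o_p(1)}{\varsigma n}\sum_a\omega_a^{2\nu}\Big(\frac{b_a^2}{\tau_a}+Q_a\Big)=(1+o_p(1))\,y_n,\qquad y_n=\frac{M^2N^{-2m}}{\varsigma}\Big(1+\frac BA\Big).
$$

By Bessel's inequality on $\bigcup_jD_j$, the loss of any estimator is at least $|z-D^{1/2}\zeta|^2$ for some statistic $z$. Anderson's (1955) inequality states that a Gaussian vector is at least as likely to fall in a ball centered at its mean as in any translate of that ball. So, given the data, the loss is stochastically at least $\xi'D\xi$ with $\xi\sim\mathcal N(0,\Gamma)$.

This quadratic form has mean $\operatorname{tr}(D\Gamma)$. Since $\Gamma\preceq I$, its variance is at most $2\|D\|_{\rm op}\operatorname{tr}D=O(N^{4\nu+1}/n^2)=o(y_n^2)$. Hence the loss exceeds $(1-\delta)y_n$ with Bayes probability tending to one, uniformly over estimators. Subtracting the prior probability of the complement of $\mathcal P_n^0$ gives the same conclusion for the supremum over $\mathcal P_n^0$.

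*The constant.* Let $\delta\to0$ and then $J\to\infty$. Then $\varsigma\to1$, $B\to cV^*$ and, by (A.3), $A\to(2\nu+1)cV^*/(2m)$. If $V^*<\infty$, the ratio $y_n/\mathsf R_n(V^*)$, which does not depend on $n$, tends to one by (2.2). If $V^*=\infty$, then $A\to\infty$, and so $n^{2m/(2r+1)}y_n\to\infty$. □

**Proof of Theorem 3.2:** Let $\mathbb H$ be the direct sum of $J+1$ copies of $L_2(\mathbb R)$, and let $\mathcal F$ denote the Fourier transform in $t$. Put $\psi_i=(\psi_{ij})_j$ and $\Theta=((\chi_j\beta)^{(\nu)})_j$. On $[0,1]$ we have $\sum_j\chi_j^2=1$ and $\sum_j\chi_j\chi_j'=0$, so $\vartheta=\sum_j\chi_j\Theta_j$. By the Cauchy-Schwarz inequality,
$$
\|\hat\vartheta-\vartheta\|\le\Big\|\frac1{n'}\sum_i\psi_i-\Theta\Big\|_{\mathbb H}.
$$
We condition on $S_1$ and $S_2$ throughout. Since $0\le\hat\lambda_j\le1$, Plancherel's theorem gives
$$
\|K_j(\cdot,x)\|_2^2\le N^{2\nu+1}/\pi,\qquad\|K_j(\cdot,x)*g\|_2\le N^\nu\|g\|_2.\tag{A.5}
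$$

*The filter.* The law of $\hat W_j$, the law of $\hat v(t_j,X)$ and the law of $W_j$ are supported in $[w_0,w_1]=[\bar c^{-2},\bar c^2]$. Their mutual $d_1$ distances are $o_p(1)$, by Assumption 2.2(c) and the distribution-free Glivenko-Cantelli bound. On $[w_0,w_1]$, the functions $(\tau w/(1+\tau w))^2$ and $w/(1+\tau w)^2$ are Lipschitz in $w$, uniformly in $\tau$.

Together with (A.1), this gives $\hat V=V_J+o_p(1)$. It also gives, uniformly over $N/J\le|\omega|<N$ and with $b=|\omega/N|^m\ge J^{-m}$,
$$
\mathbb E[(1-\hat\lambda_j(\omega,X))^2]=(1+o_p(1))b^2,\qquad\mathbb E[\hat\lambda_j(\omega,X)^2W_j]=Q_j(b)+o_p(1).\tag{A.6}
$$
The only property of $N$ used below is $N/N_n(V_J)\to1$ in probability. Write $\rho_n^2=N^{2\nu+1}/n\asymp N^{-2m}$.

*The nuisance estimators.* Write $\psi_i=\xi_i+\Delta_i$, where
$$
\xi_{ij}=K_j(\cdot-T_i,X_i)\chi_j(T_i)e_i/f(T_i|X_i).
$$
Condition also on the observations outside $I_\ell$. By (A.5) and Assumption 2.2(a), $\mathbb E\|\Delta_i\|_{\mathbb H}^2\le CN^{2\nu}+o_p(N^{2\nu+1})$. So the centered average of $\Delta_i$ over $I_\ell$ is $o_p(\rho_n)$. The conditional mean of $\Delta_i$ is $G+R$, where
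$$
G_j=\mathbb E[K_j(\cdot,X)*(\chi_j\gamma(\cdot,X))],\qquad R_j=\mathbb E[K_j(\cdot,X)*(\chi_jp(\cdot,X))],\qquad p=(\hat\gamma_\ell-\gamma)\Big(1-\frac f{\hat f_\ell}\Big).
$$

Write $\hat\lambda_j(\omega,x)=\Phi_\omega(w(x))$ with $w(x)=\hat v(t_j,x)$. Then $0\le\Phi_\omega\le1$ and $|\Phi_\omega'(y)|\le1/(4y)$, and
$$
\mathcal FR_j(\omega)=(\mathrm i\omega)^\nu\Big\{\Phi_\omega(w_0)\,\mathcal F\mathbb E[\chi_jp](\omega)+\int_{w_0}^{w_1}\Phi_\omega'(y)\,\mathcal F\mathbb E\big[\chi_jp\mathbf 1\{w(X)>y\}\big](\omega)\,dy\Big\}.
$$
This vanishes for $|\omega|\ge N$. Minkowski's inequality and Plancherel's theorem give $\|R_j\|_2\le CN^\nu\|\chi_j\mathbb E|p(\cdot,X)|\|_2$. Since $\mathbb E|p(t,X)|\le\bar c\|\hat\gamma_\ell-\gamma\|_t\|\hat f_\ell-f\|_t$, Assumption 2.2(b) gives $\|R\|_{\mathbb H}=o_p(\rho_n)$. With $\bar\xi$ the average of the $\xi_i$, we obtain
$$
\frac1{n'}\sum_i\psi_i-\Theta=(G-\Theta)+\bar\xi+o_p(\rho_n).\tag{A.7}
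$$

*The bias.* We have $\mathcal F(G_j-\Theta_j)=(\mathrm i\omega)^\nu\mathbb E[(\hat\lambda_j-1)\mathcal F(\chi_j\gamma)]$. Let $\Pi$ be the projection onto frequencies $|\omega|\ge N/J$. Apply the Cauchy-Schwarz inequality in $X$, using (A.6) for $|\omega|<N$ and $1\le|\omega/N|^{2m}$ for $|\omega|\ge N$. This gives
$$
\|G-\Theta\|_{\mathbb H}^2\le(1+o_p(1))N^{-2m}\sum_j\mathbb E\|\Pi(\chi_j\gamma)^{(r)}\|_2^2 .
$$
The function $h_j=(\chi_j\gamma)^{(r)}-\chi_j\gamma^{(r)}$ involves only derivatives of $\gamma$ of order less than $r$. The standard inequality $\|g^{(k)}\|\le C(\|g\|+\|g^{(r)}\|)$ in $L_2(\mathcal T_0)$, for $k\le r$, gives $\mathbb E\|h_j'\|_2^2\le C$. Hence $\mathbb E\|\Pi h_j\|_2^2\le C/N^2$. Since $\sum_j\chi_j^2\le1$, condition (2.1) yields
$$
\|G-\Theta\|_{\mathbb H}^2\le(1+o_p(1))M^2N^{-2m}.\tag{A.8}
$$

*The noise.* The $\xi_i$ are i.i.d. with mean zero. Let $\Sigma$ be their covariance operator. Using $\int\chi_j^2=1/J$ and (A.6),
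$$
\operatorname{tr}\Sigma=\sum_j\frac1{2\pi}\iint\omega^{2\nu}\chi_j(t)^2\,\mathbb E[\hat\lambda_j(\omega,X)^2v(t,X)]\,dt\,d\omega\le\frac{cN^{2\nu+1}}\pi\big(V_J+\delta_J+o_p(1)\big).
$$
Here $\delta_J=O(\eta_J+1/J)$ accounts for the variation of $v$ within a window and for the band $|\omega|<N/J$.

By (A.5), $\mathbb E\|\xi_i\|_{\mathbb H}^4\le CN^{4\nu+2}$. For $h\in\mathbb H$, (A.5) also gives
$$
\mathbb E\langle\xi_i,h\rangle^2\le C\,\mathbb E\sum_j\int\Big(\int K_j(t-s,X)h_j(t)dt\Big)^2ds\le CN^{2\nu}\|h\|_{\mathbb H}^2,
$$
so $\|\Sigma\|_{\rm op}\le CN^{2\nu}$. Therefore
$$
\operatorname{var}\|\bar\xi\|_{\mathbb H}^2\le\frac{\mathbb E\|\xi_i\|_{\mathbb H}^4}{n'^3}+\frac{2\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma}{n'^2}=o_p(\rho_n^4),
$$
$$
\operatorname{var}\langle G-\Theta,\bar\xi\rangle\le\frac{\|\Sigma\|_{\rm op}\|G-\Theta\|_{\mathbb H}^2}{n'}=o_p(\rho_n^4).
$$
Combining these bounds with (A.7), (A.8) and $n'/n\to1$,
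$$
\|\hat\vartheta-\vartheta\|^2\le M^2N^{-2m}+\frac{c(V_J+\delta_J)N^{2\nu+1}}{\pi n}+o_p(\rho_n^2)\le\Big(1+\frac{\delta_J}{V_J}+o_p(1)\Big)\mathsf R_n(V_J).
$$
Since $V_J\to V^*>0$ and $\delta_J\to0$, the theorem follows. □

**Proof of Theorem 3.3:** (a) Put $\bar v(s)=\mathbb E[v(s,X)]$, and restrict attention to laws with $\gamma(t,x)=\beta_t$. For these laws,
$$
\mathbb E\|\bar\vartheta-\vartheta\|^2=\Big\|\int K_n(\cdot,s)\beta_sds-\vartheta\Big\|^2+\frac1n\iint K_n(t,s)^2\bar v(s)\,ds\,dt.\tag{A.9}
$$
Consider an auxiliary design without covariates, in which $T$ has the uniform density $f_0$ on $\mathcal T_0$ and the conditional variance is $f_0\bar v$. It satisfies Assumption 2.1 with some constant, and its value of $V^*$ is $V$.

In that design, the statistic $n^{-1}\sum_iK_n(\cdot,T_i)Y_i/f_0$ has the same bias as in (A.9). Its variance term has at most $\bar v+\beta^2/f_0$ in place of $\bar v$. When $\sup|\beta|\le n^{-1/8}$, its risk is therefore at most $1+o(1)$ times (A.9). Theorem 3.1 for the auxiliary design gives the bound. Strictness follows from Lemma 1(b).

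(b) For the lower bound, repeat the proof of Theorem 3.1 with $\tau_a$, $Q_a$, $A$ and $B$ computed for the constants $\bar W_j=\mathbb E[W_j]$, and with
$$
g_a=\frac{W_j}{\bar W_j\sqrt{\varsigma n\tau_a}}.
$$
For a constant $\bar W_j$ we have $b_a^2+\tau_aQ_a=b_a$ and $\tau_aQ_a/b_a^2=1/(\tau_a\bar W_j)$. So the second and third identities in (A.4) still hold. The first holds with $(\mathbb Eg_a)^2$ in place of $\mathbb E[g_a^2]$, and this is the quantity that enters $\int(\partial_t^r\beta_t)^2dt$. The rest of the proof is unchanged.

For the upper bound, the filter does not depend on $x$. Thus $\mathcal F(G_j-\Theta_j)=(\mathrm i\omega)^\nu(\hat\lambda_j-1)\mathcal F(\chi_j\beta)$, and (A.8) follows from the constraint on $\beta$ alone. In (A.6), $Q_j(b)$ becomes $(1-b)^2\bar W_j$. Hence $V_J$ becomes $J^{-1}\sum_j\bar W_j$, which tends to $V$. □

**Proof of Theorem 3.4:** Condition on all observations outside $S_3$, and let $g^\circ$ be a member of $\mathcal G_n$ closest to $\beta$. For a fixed $g$, the statistic $\hat A(g)$ has variance at most $C\|g\|^2/|S_3|$. Its mean is $\langle g,\beta+\bar p\rangle$, where $\bar p(t)=\mathbb E[p(t,X)]$ with $\ell=1$. By Assumption 2.2(b), $\|\bar p\|=o_p(n^{-r/(2r+1)})$.

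The library has $O(\log^4n)$ members. By Chebyshev's inequality and a union bound, with probability tending to one,
$$
|\hat A(g-g^\circ)-\langle g-g^\circ,\beta\rangle|\le d_n\|g-g^\circ\|\quad\text{for all }g\in\mathcal G_n,\qquad d_n=\|\bar p\|+\frac{\log^3n}{\sqrt{|S_3|}}.
$$
On this event the definition of $\check\beta$ gives
$$
\|\check\beta-\beta\|^2-\|g^\circ-\beta\|^2\le2d_n\big(\|\check\beta-\beta\|+\|g^\circ-\beta\|\big).
$$
So $\|\check\beta-\beta\|\le\|g^\circ-\beta\|+2d_n$, and $d_n=o_p(n^{-r/(2r+1)})$.

For each fixed large $J$, the library eventually contains (2.5) with the true $r$ and a cutoff satisfying $N/N_n(V_J)\to1$. It also contains the corresponding covariate-free version. The proofs of Theorems 3.2 and 3.3(b) apply to these members. Since $J$ is arbitrary, the two bounds follow. □

**Proof of Theorem 3.5:** Put $W=v(0,X)$. By Assumption 2.1(a)(b), the variables $v(t,X)$, $W$ and $1/f(0|X)$ are comparable, uniformly in $t\in\mathcal T_0$. By Lemma 1, condition (3.2) is equivalent to $\mathcal V(W)<\infty$ and to $V^*<\infty$. Necessity therefore follows from Theorem 3.1.

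For sufficiency, put $N=n^{1/(2r+1)}$ and $b(\omega)=\min\{1,((1+|\omega|)/N)^m\}$. Let $\lambda(\omega,x)$ be the minimizer in (2.3) for $W$ and $b(\omega)$, which is zero when $b(\omega)=1$. Let $K(\cdot,x)$ have Fourier transform $(\mathrm i\omega)^\nu\lambda(\omega,x)$. Take a smooth $\tilde\chi$ supported in $\mathcal T_0$ and equal to one near $[0,1]$, and set
$$
\tilde\vartheta(t)=\frac1n\sum_{i=1}^nK(t-T_i,X_i)\frac{\tilde\chi(T_i)Y_i}{f(T_i|X_i)}.
$$
As in the derivation of (A.8), the integrated squared bias is at most
$$
\frac1{2\pi}\int\omega^{2\nu}b(\omega)^2\,\mathbb E|\mathcal F(\tilde\chi\gamma)(\omega)|^2d\omega\le CN^{-2m}.
$$
Since $\mathbb E[Y^2|T,X]\le C\sigma^2(T,X)$ for $T\in\mathcal T_0$, the integrated variance is at most
$$
\frac Cn\int\omega^{2\nu}Q_W(b(\omega))d\omega\le\frac{CN^{2\nu+1}}n\,\mathcal V(W).
$$
Both bounds are $O(n^{-2m/(2r+1)})$, uniformly over $\mathcal P(r,M)$. □
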